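\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{asp}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Mix}{\mathsf{Mix}}
\newcommand{\Agree}{\mathsf{Agree}}
\newcommand{\Analog}{\mathsf{Analog}}
\newcommand{\Mean}{\mathsf{Mean}}

\begin{document}
\title{Optimal Rates for Decentralized Wireless Federated Learning with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ workers that minimize a smooth nonconvex loss in dimension $d$ during $T$ rounds on a shared Gaussian channel, with no server. For this model, the DWFL algorithm of Chen et al.\ has a channel-noise error that does not vanish with $T$, and a stated privacy error of order $Nd/(T\epsilon^2)$ at per-round budget $\epsilon$. We give a cooperative algorithm, CWFL. For bounded gradient noise its expected squared gradient norm is
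\[
\cO\Big(\frac1{\sqrt{NT}}\Big)+\tO\Big(\frac1T\Big(1+\frac{d\sigma_m^2}{N^2c^2}+\frac{d}{N\epsilon^2}\Big)\Big),
\]
where $c^2/\sigma_m^2$ is the signal-to-noise ratio of the weakest worker. The error floor disappears and the privacy term shrinks by a factor $N^2$, up to logarithms. Privacy composes over the run and holds even if all other workers collude and deviate from the protocol. For long runs in high dimension we prove that every term is optimal up to logarithms, over all first-order protocols and all coding schemes. We also prove that with a single-antenna parameter server the channel term is necessarily $N$ times larger.
\end{abstract}

\section{Introduction}\label{sec:intro}
Small wireless devices increasingly train shared models on data that never leaves them. Without a server, they must exchange updates among themselves over a common radio channel. This channel adds simultaneous signals, so averaging is cheap. However, transmit power is limited, receivers are noisy, and every update is heard by peers that may try to learn the sender's data.

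Chen, Yu, Zou, Yu and Cheng~\cite{dwfl} formalized this setting and proposed the algorithm DWFL. For $L$-smooth losses with initial gap $\Delta$ and gradient variance $\sigma_f^2$, they state a bound of order
\begin{equation}\label{eq:old}
\sigma_f\sqrt{\frac{L\Delta}{NT}}+\frac{NL\Delta d}{T\sigma_f^2\epsilon^2}
\end{equation}
on the expected squared gradient norm. Their analysis leaves room in three places. First, the privacy term grows with $N$. Second, the theorem behind~\eqref{eq:old} contains a term of order $L^2d\sigma_m^2/(N^2c^2)$ that does not decrease with $T$. Third, the privacy statement concerns one peer in one round. It treats the sender's previous model as fixed, although that model depends on the sender's data, so it cannot be composed over rounds as it stands.

This raises two questions. What is the best possible rate in this model? Is a peer-to-peer network at best a substitute for a server, or can it be faster?

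We answer them with an algorithm for Cooperative Wireless Federated Learning (CWFL) and a matching lower bound. The algorithm uses two features of the problem. A transmission reaches many receivers with independent noises, and the workers can pool these observations cheaply by retransmitting them coherently. Also, a local gradient needs many steps to change by a large amount. We send the frequent small changes in analog form and the rare large changes digit by digit. The two costs balance at changes accumulated over about $N$ steps. Each of these ideas saves a factor $N$.

Our contributions are the following.
\begin{itemize}
\item We prove that CWFL is private for the whole run against an arbitrarily behaving coalition of $N-1$ workers (Theorem~\ref{thm:privacy}).
\item We prove the rate stated in the abstract, under a hard power constraint in every round (Theorem~\ref{thm:main} and Corollary~\ref{cor:round}). Gradients need not be bounded, and heterogeneity is restricted only at the starting point. With bounded gradients, CWFL also attains the best known trusted-server rate of gradient methods for small privacy budgets (Theorem~\ref{thm:small}).
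\item We prove lower bounds for all first-order protocols (Theorem~\ref{thm:lower}). They match Theorem~\ref{thm:main} up to logarithms, and they separate peer-to-peer learning from server-based learning by a factor $N$.
\end{itemize}

\section{Related Work}\label{sec:rw}
Most work on over-the-air learning assumes a server~\cite{amiri,seif}. Using receiver noise as the privacy mechanism, as we do, is due to Liu and Simeone~\cite{liu} and Koda et al.~\cite{koda}. Later analyses cover multi-antenna servers and nonconvex losses~\cite{perk,chen26}. Jha~\cite{jha} proved limits for server-based optimization over a Gaussian multiple access channel. Without a server, Ziaeddini et al.~\cite{zia} treat link-dependent gains, strongly convex losses and per-round privacy. We do not know of an earlier tight rate for the model of~\cite{dwfl}.

Table~\ref{tab:compare} lists the closest nonconvex guarantees. Decor~\cite{decor} matches centralized noisy SGD by using pairwise secrets, but under full collusion its privacy model becomes the local one. Releasing gradient differences gives the exponent $2/3$, with a trusted server~\cite{arora,tran,diff2} or, at a cost in $N$, without one~\cite{lowyfl}. Lowy, Ullman and Wright~\cite{luw} improve on this exponent in low dimension. They use a trusted curator and exponentially many loss evaluations, which is outside our model.

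\begin{table}[h]
\centering
\caption{Terms in $\E\|\nabla f\|^2$, without logarithms and problem constants. Here $\rho\approx T\epsilon^2$ is the total budget, the unit of privacy is one worker, and $\chi_0=d\sigma_m^2/(N^2c^2)$.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Method & Privacy term & Channel term & Adversary\\
\midrule
DWFL, as stated~\cite{dwfl} & $Nd/\rho$ & $\chi_0$ & one peer, one round\\
Decor~\cite{decor} & $(d/(N^2\rho))^{1/2}$ & noiseless links & one peer\\
Gradient differences~\cite{arora,tran,diff2} & $(d/(N^2\rho))^{2/3}$ & noiseless links & server is trusted\\
Gradient differences~\cite{lowyfl} & $(d/(N\rho))^{2/3}$ & noiseless links & all other parties\\
CWFL (Theorem~\ref{thm:main}) & $d/(N\rho)$ & $\chi_0/T$ & all other workers\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & $d/(N\rho)$ & $\chi_0/T$ & one peer\\
Lower bound with a server (Theorem~\ref{thm:lower}) & & $N\chi_0/T$ & none\\
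\bottomrule
\end{tabular}
\end{table}

Several of our tools come from earlier work. Gradient differences with normalized steps are from SPIDER~\cite{spider}, and their arrangement in a binary tree is from~\cite{asi,arora}. Coherent relaying is studied in~\cite{gastpar}, and repeated beamforming at low signal-to-noise ratio in~\cite{haddad}. Digit-wise aggregation over the air appears in~\cite{sahin}. That non-Gaussian mechanisms help at large privacy budgets is known from~\cite{geng}. Our voting step is analyzed by the bias-doubling argument for majority dynamics~\cite{doerr}.

Our hard function builds on the chain of Carmon et al.~\cite{carmon} and the smooth gate of Arjevani et al.~\cite{arjevani}. The necessity of the terms $1/\sqrt{NT}$ and $1/T$ is known~\cite{arjevani,lu}; we rederive it only so that the instance has bounded noise. For nonsmooth convex losses, Menart and Nikolov~\cite{menart} showed that each hidden vector can be made to cost $\Omega(d)$ bits. We obtain this property for a smooth nonconvex chain divided between two workers.

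\section{Preliminaries and Model}\label{sec:model}
We use the network of~\cite{dwfl}, with $N\ge2$ workers and $T$ synchronous rounds. Worker $i$ has a data set $D_i$ and the loss $f_i(x)=\E_{\xi\sim D_i}F_i(x;\xi)$ on $\R^d$. The goal is a point at which $f=\frac1N\sum_if_i$ has a small gradient.

In each round, worker $k$ may evaluate one stochastic gradient on a fresh sample, and this is its only access to its loss. It then transmits $\tilde x_k\in\R^d$ with $\|\tilde x_k\|^2\le P_k$. Worker $i$ receives
\begin{equation}\label{eq:mac}
v_i=\sum_{k\ne i}h_k\tilde x_k+m_i,\qquad m_i\sim\mathcal N(0,\sigma_m^2I_d).
\end{equation}
The noises are independent across receivers and rounds. The gains $h_k$ are known and, after phase compensation as in~\cite{dwfl}, positive. We put $c=\min_kh_k\sqrt{P_k}$. By adding its own signal, worker $i$ obtains the \emph{observation}
\begin{equation}\label{eq:obs}
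o_i=v_i+h_i\tilde x_i=\sum_{k=1}^Nh_k\tilde x_k+m_i .
\end{equation}

The \emph{view} of a worker consists of its data, its random choices and all signals it receives. We use zero-concentrated differential privacy (zCDP)~\cite{bun} and protect entire local data sets.

\begin{definition}\label{def:dp}
A protocol is \emph{$\rho$-private} if the following holds for every worker $j$, every two data sets $D_j,D_j'$, and every joint strategy of the other workers. The two resulting laws of the joint view of the other workers have R\'enyi divergence of order $\lambda$ at most $\lambda\rho$, for all $\lambda>1$.
\end{definition}

A $\rho$-private protocol is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$~\cite{bun}. We allow $\rho=\infty$, which imposes nothing. Table~\ref{tab:notation} collects the notation.

\begin{table}[h]
\centering
\caption{Notation}
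\label{tab:notation}
\begin{tabular}{ll}
\toprule
$\chi_0=d\sigma_m^2/(N^2c^2)$ & cost of channel noise\\
$\chi=\chi_0+dT/(N\rho)$ & combined cost of channel noise and privacy\\
$c_*=\min\{c,\sigma_m\sqrt{\rho/(2NT)}\}$ & amplitude allowed for signals that carry local data\\
$\Lambda\ge\ln(2NTd)$, $\theta=\sqrt{10\Lambda}$ & logarithmic parameters; $\tO$ hides powers of $\Lambda$\\
$w=(w_1,\dots,w_N)$, $\bar w$ & one vector per worker, and their average\\
$C,C_0,C_1,C_2$ & absolute constants; $C$ may change between occurrences\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm and Analysis}\label{sec:alg}
We first build an averaging procedure in four layers, and then give the learning algorithm. The schedule of rounds is fixed in advance. Ties in rounding and in signs are broken by a fixed rule.

\textbf{Mixing.} The procedure $\Mix(w;A,s)$ takes inputs with $\|w_k\|\le A$. A call is either \emph{loud}, with $b=c$, or \emph{quiet}, with $b=c_*$. Put
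\[
n=\Big\lceil\frac{A^2\sigma_m^2}{N^2b^2s^2}\Big\rceil,\qquad b'=\frac{A\sigma_m}{Ns\sqrt n}\le b .
\]
Worker $k$ transmits $b'w_k/(Ah_k)$ for $n$ rounds, which respects its power limit. Worker $i$ averages its $n$ observations and multiplies by $A/(Nb')$. By~\eqref{eq:obs}, the result is
\begin{equation}\label{eq:mix}
\bar w+sZ_i,\qquad Z_1,\dots,Z_N\ \text{independent}\ \mathcal N(0,I_d).
\end{equation}
The $Z_i$ depend only on the channel noise during the call. A loud call takes at most $1+\chi_0A^2/(ds^2)$ rounds, and a quiet call at most $1+2\chi A^2/(ds^2)$. Calls are loud unless we say otherwise.

\textbf{Agreement.} The procedure $\Agree(y;\eta)$ turns nearby vectors into one common vector. It acts on all coordinates in parallel, and we describe one. Worker $i$ sets $\beta_i=(-1)^{n_i}$, where $n_i$ is the integer nearest to $y_i/\eta$. The workers then hold $\lceil30\Lambda\rceil(\lceil\log_2N\rceil+1)+1$ votes of the form
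\[
\beta\leftarrow\operatorname{sign}\Mix\big(\beta;\sqrt d,1/(40\theta)\big).
\]
Worker $i$ outputs $\eta n$, where $n$ is nearest to $y_i/\eta$ among the integers with $(-1)^n=\beta_i$. This output is always within $\eta$ of $y_i$.

\textbf{Pooling.} The procedure $\Analog(w;A,\nu)$ takes inputs with $\|w_k\|\le A$. Put $S=\lceil\log_2\sqrt N\rceil$ and $s_k=2^{-k}\nu\sqrt N$. It starts with the \emph{quiet} call $y^0=\Mix(w;A,s_0)$ and continues with
\[
q^k=\Agree(y^k;5\theta s_k),\qquad y^{k+1}=q^k+\Mix\big(y^k-q^k;\,5\theta s_k\sqrt d,\,s_{k+1}\big).
\]
It stops at $q^S$, which is its output.

\textbf{Choice of encoding.} The procedure $\Mean(w;A,\nu)$ equals $\Analog(w;A,\nu)$ if $A\le N\nu\sqrt d$. Otherwise each worker replaces every coordinate $z$ of its input by the integer $\lfloor(z+A)/\nu\rfloor$, written with $\lceil\log_2(2A/\nu+1)\rceil$ bits. Each bit position gives every worker a vector in $\{0,1\}^d$. The workers apply $\Analog(\,\cdot\,;\sqrt d,1/(15\theta N))$ to these vectors and round the result to multiples of $1/N$. Finally they combine the positions with their binary weights, multiply by $\nu$ and subtract $A$.

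For an integer $t\ge1$, let $2^{l(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{l(t)}$. Quantities with index $0^-$ are zero. We write $\mathrm{clip}_A$ for projection onto the ball of radius $A$. Algorithm~\ref{alg} gives CWFL.

\begin{algorithm}
\caption{CWFL: Cooperative Wireless Federated Learning (worker $i$)}\label{alg}
\KwIn{iteration count $K$, batch size $B$, step parameter $r$, precision $\nu$, radii $A_0,\dots,A_{K-1}$}
$x_{i,0}=0$\;
\For{$t=0$ \KwTo $K-1$}{
Spend $B$ silent rounds computing the average $g_{i,t}$ of $B$ stochastic gradients at $x_{i,t}$\;
$w_{i,t}=\mathrm{clip}_{A_t}(g_{i,t}-g_{i,t^-})$\;
$u_{i,t}=u_{i,t^-}+{}$own output of $\Mean\big((w_{k,t})_{k\le N};A_t,\nu\big)$\;
$x_{i,t+1}=x_{i,t}-\frac rL\,u_{i,t}/\|u_{i,t}\|$, with no move if $u_{i,t}=0$\;
}
\KwOut{$\hat x_i=x_{i,t}$, with $t$ uniform in $I=\{t<K:\|u_{i,t}\|\le\frac2K\sum_{t'<K}\|u_{i,t'}\|\}$}
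\end{algorithm}

\subsection{Analysis on Privacy Leakage}
We use the following facts from~\cite{bun}.

\begin{lemma}\label{lem:zcdp}
Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. Budgets add under adaptive composition. A bound on R\'enyi divergence is preserved by post-processing and by taking the same mixture of both laws.
\end{lemma}

\begin{theorem}\label{theorem-privacy}\label{thm:privacy}
For arbitrary losses, and any parameters for which it lasts at most $T$ rounds, CWFL is $\rho$-private. More precisely, given the earlier observations, each round is a Gaussian mechanism with zCDP budget at most $\rho/T$. The guarantee remains valid if all iterates and outputs are published.
\end{theorem}
\begin{IEEEproof}
Fix $j$, the data and random choices of the other workers, and the sample sequences that $j$ would draw from $D_j$ and from $D_j'$. Call $(o_1,\dots,o_N)$ the record of a round. By induction and~\eqref{eq:obs}, the view of the coalition is a function of the records, and so its signals are functions of earlier records.

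Worker $j$ uses its gradients only to form the inputs of quiet calls. The output of every call of $\Mix$ is computed from $o_j$. Hence the iterates of $j$ and its signals in loud rounds are functions of earlier records, and these functions are the same for both data sets. Loud and silent rounds therefore have sensitivity zero.

In a quiet round $\|h_j\tilde x_j\|\le c_*$ for both data sets. Given the past, the record is Gaussian with covariance $\sigma_m^2I_{Nd}$, and its two possible means differ by at most $2c_*\sqrt N$. The round costs at most $2Nc_*^2/\sigma_m^2\le\rho/T$. By Lemma~\ref{lem:zcdp} we may compose over rounds, pass to the coalition's view and the outputs, and average over what was fixed.
\end{IEEEproof}

\begin{remark}\label{rem:round}
For $\epsilon,\delta\in(0,1)$, the Gaussian calibration used in~\cite{dwfl} makes a round $(\epsilon,\delta)$-differentially private when the ratio of sensitivity to noise is $\epsilon/\sqrt{2\ln(1.25/\delta)}$. This corresponds to $\rho=T\epsilon^2/(4\ln(1.25/\delta))$. Our guarantee relies on the receiver noise in~\eqref{eq:mac}. It does not cover an adversary with extra antennas or less noisy hardware.
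\end{remark}

\subsection{Analysis on Convergence Rate}

\begin{asp}\label{asp}
The following hold for all $i$ and $x$.

\textbf{(1) Smoothness:} $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

\textbf{(2) Variance:} $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$, and $\E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_f^2$.

\textbf{(3) Initial heterogeneity:} $\frac1N\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2\le\zeta^2$.

\textbf{(4) Optional bounds:} $\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\omega\sigma_f^2$ almost surely, with $\omega\ge1$, and $\|\nabla f_i(x)\|\le G$. The values $\omega=\infty$ and $G=\infty$ are allowed and impose nothing.
\end{asp}

Conditions (1)--(3) are those of~\cite{dwfl}, except that (3) is required there at every point. A bound $g_{\max}$ on stochastic gradients, which~\cite{dwfl} uses for privacy, gives (4) with $\omega=\max\{1,4g_{\max}^2/\sigma_f^2\}$. From now on,
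\[
\Lambda=\ln(2NTd)+\ln\Big(1+\frac{\zeta^2+\sigma_f^2}{L\Delta}\Big).
\]
We start with the communication procedures, in a run of at most $T$ rounds.

\begin{lemma}\label{lem:agree}
There is an event $\cE_0$ of probability at least $1-4NTd\,e^{-5\Lambda}$ on which the following hold.
\begin{enumerate}
\item In every call of $\Mix$, $\|Z_i\|_\infty\le\theta$ for all $i$, and $\|\bar Z\|_\infty\le\theta/\sqrt N$.
\item In every call of $\Agree(y;\eta)$ with $\max_{i,k}\|y_i-y_k\|_\infty<\eta/2$, all workers have the same output.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first statement concerns at most $(N+1)Td$ standard Gaussians. It fails with probability at most $2(N+1)Td\,e^{-5\Lambda}$.

Consider one coordinate of one call of $\Agree$. Given the past, the signs after a vote are independent with common mean $\mu=2\Phi(40\theta\bar\beta)-1$, where $\Phi$ is the standard normal distribution function. Their sum $X$ satisfies $\E X^2=N+N(N-1)\mu^2$ and
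\[
\E X^4=3N^2-2N+(6N-8)N(N-1)\mu^2+N(N-1)(N-2)(N-3)\mu^4\le3(\E X^2)^2 .
\]
By the Paley--Zygmund inequality, one vote from any state gives $|\bar\beta|\ge1/(2\sqrt N)$ with probability at least $3/16$.

Suppose that $2^k/(2\sqrt N)\le|\bar\beta|\le1/40$. Concavity of $\Phi$ on $[0,1]$ and $\theta\ge1$ give $|\mu|\ge20|\bar\beta|$. By Chebyshev's inequality, the next vote fails to double $|\bar\beta|$ with probability at most $1/(18^2N\bar\beta^2)\le4^{-k}/81$. So a block of $\lceil\log_2N\rceil+1$ votes reaches $|\bar\beta|>1/40$ with probability at least $\frac3{16}(1-\frac4{243})>\frac16$, from any state. Hence this level is reached before the last vote, except with probability $(5/6)^{30\Lambda}\le e^{-5\Lambda}$. Let $\cE_0$ be the event that this happens in all of the at most $Td$ cases and that the first statement holds.

On $\cE_0$ the noise in every vote is at most $1/40$. Thus the signs become unanimous once $|\bar\beta|>1/40$, and unanimous signs never change. If all $n_i$ are equal, every worker outputs $\eta n_i$. Otherwise the numbers $y_i/\eta$ lie in an interval of length less than $1/2$ that contains a half-integer $n+\frac12$. They then all lie in $(n,n+1)$, and the common sign selects the same element of $\{n,n+1\}$ for everyone.
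\end{IEEEproof}

\begin{lemma}\label{lem:mean}
On $\cE_0$, all workers obtain the same output from $\Mean(w;A,\nu)$, and its Euclidean distance from $\bar w$ is at most $7\theta\nu\sqrt d$. If $\ln(A/\nu)\le C\Lambda$, the number of rounds is
\[
\cO\Big(\Lambda^5(1+\chi_0)+\Lambda^2\chi\min\Big\{\frac{A^2}{Nd\nu^2},\,N\Big\}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Consider $\Analog$ first, and put $\bar y^{-1}=\bar w$. We claim that $y_i^k=\bar y^{k-1}+s_kZ_i^k$, where $Z^k$ is the noise of the call that produces $y^k$. For $k=0$ this is~\eqref{eq:mix}. If it holds for $k$, the vectors $y_i^k$ differ by at most $2\theta s_k<\frac52\theta s_k$ in each coordinate. By Lemma~\ref{lem:agree}, $q^k$ is common to all workers. It therefore cancels in $y^{k+1}$, which proves the claim for $k+1$. It follows that
\[
\|q^S-\bar w\|_\infty\le\|q^S-\bar y^S\|_\infty+\sum_{k=0}^Ss_k\|\bar Z^k\|_\infty\le5\theta\nu+2\theta\nu .
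\]
The quiet call takes at most $1+2\chi A^2/(Nd\nu^2)$ rounds. There are $\cO(\Lambda^3)$ loud calls, each of $\cO(1+\Lambda\chi_0)$ rounds. This settles the case $A\le N\nu\sqrt d$.

In the other case, each average of bits is a multiple of $1/N$ and is estimated within $7/(15N)<1/(2N)$. It is therefore recovered exactly, and the only error is the initial rounding, at most $\nu$ per coordinate. There are $\cO(\Lambda)$ bit positions, and each takes $450\theta^2N\chi+\cO(\Lambda^4(1+\chi_0))$ rounds.
\end{IEEEproof}

We next express all parameters through $K\le T$, $B$ and an accuracy $a\ge\sqrt{L\Delta/K}$. Let $D=20\Lambda\sigma_f/\sqrt B$ if $B\ge\omega$, and $D=e^{3\Lambda}\sigma_f/\sqrt B$ otherwise. Set
\begin{equation}\label{eq:par}
\begin{gathered}
r=\sqrt{L\Delta/K},\qquad \nu=\frac{a}{7\theta\sqrt d\,(1+\log_2K)},\\
A_0=\min\{G,\sqrt N\zeta+\sqrt{2L\Delta}\}+D,\qquad A_t=\min\{2G,2^{l(t)}r\}+2D\quad(t\ge1).
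\end{gathered}
\end{equation}

\begin{lemma}\label{lem:general}
With the parameters~\eqref{eq:par}, CWFL lasts at most
\begin{equation}\label{eq:rounds}
KB+C\Lambda^5\Big[K(1+\chi_0)+\chi\sum_{t<K}\min\Big\{\frac{A_t^2}{Na^2},N\Big\}\Big]
\end{equation}
rounds. If this is at most $T$ and Assumption~\ref{asp} holds, then for every worker $i$,
\[
\E\|\nabla f(\hat x_i)\|^2\le70a^2+\frac{36\sigma_f^2}{NB}.
\]
\end{lemma}
\begin{IEEEproof}
We have $\ln(A_t/\nu)\le C\Lambda$ and $d\nu^2\ge a^2/(C\Lambda^3)$, so~\eqref{eq:rounds} follows from Lemma~\ref{lem:mean}.

Put $e_{i,t}=g_{i,t}-\nabla f_i(x_{i,t})$. Given the past, these vectors are independent and centered, so $\E\|\bar e_t\|^2\le\sigma_f^2/(NB)$. Moreover $\Pr(\|e_{i,t}\|>D)\le2e^{-5\Lambda}$. For $B<\omega$ this is Chebyshev's inequality. For $B\ge\omega$ we use Bernstein's inequality in Hilbert space~\cite{pinelis}: independent centered vectors with norms at most $b$ and total variance at most $s^2$ have a sum of norm greater than $z$ with probability at most $2\exp(-z^2/(2s^2+2bz))$. We apply it with $b=s=\sigma_f\sqrt B$ and $z=20\Lambda s$.

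Let $\cE$ be the event that $\cE_0$ holds and $\|e_{i,t}\|\le D$ for all $i,t$. It fails with probability at most $6NTd\,e^{-5\Lambda}\le T^{-2}$.

On $\cE$ clipping has no effect. For $t\ge1$ this follows from $\|x_{i,t}-x_{i,t^-}\|\le2^{l(t)}r/L$. For $t=0$ it follows from condition (3) and $\|\nabla f(0)\|^2\le2L\Delta$. By Lemma~\ref{lem:mean}, all workers hold the same $u_t$ and $x_t$. The sequence $t,t^-,\dots,0$ has at most $1+\log_2K$ elements, and the gradient differences along it telescope. Hence
\[
\|u_t-\nabla f(x_t)\|\le\varepsilon_t:=a+\|\bar e_t\| .
\]
Smoothness gives $f(x_{t+1})\le f(x_t)-\frac rL(\|u_t\|-\varepsilon_t)+\frac{r^2}{2L}$. Summing over $t$ and using $L\Delta=Kr^2$, we get
\[
\frac1K\sum_t\|u_t\|\le\frac32r+\frac1K\sum_t\varepsilon_t .
\]
For $t\in I$ this yields $\|\nabla f(x_t)\|\le3r+\frac2K\sum_{t'}\varepsilon_{t'}+\varepsilon_t$. Since $|I|\ge K/2$,
\[
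\frac1{|I|}\sum_{t\in I}\|\nabla f(x_t)\|^2\le27r^2+\frac{18}K\sum_t\varepsilon_t^2\le27r^2+36a^2+\frac{36}K\sum_t\|\bar e_t\|^2 .
\]
Outside $\cE$ we still have $\|\nabla f(\hat x_i)\|^2\le(\sqrt{2L\Delta}+Kr)^2\le6K^2r^2$, which contributes at most $6r^2$ to the expectation. The claim follows because $r\le a$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} hold, possibly with $G=\infty$, and put $\bar\omega=\min\{\omega,1+N\chi\}$. The parameters can be chosen so that CWFL lasts at most $T$ rounds, is $\rho$-private, and gives every worker $i$ an output with
\begin{equation}\label{eq:main}
\E\|\nabla f(\hat x_i)\|^2\le C\sigma_f\sqrt{\frac{L\Delta}{NT}}+\frac{C\Lambda^7}{T}\Big[L\Delta(\bar\omega+\chi)+\chi\zeta^2\Big].
\end{equation}
If $T\ge C\Lambda^5N\chi$, the term $\chi\zeta^2$ can be omitted.
\end{theorem}
\begin{IEEEproof}
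For a large constant $C_1$, let
\[
\tau=C_1\Lambda^7\Big(\bar\omega+\chi+\frac{\chi\zeta^2}{L\Delta}\Big),\qquad K_*=\min\Big\{\frac T\tau,\frac{\sqrt{NTL\Delta}}{\sigma_f}\Big\}.
\]
It suffices to reach error $\cO(L\Delta/K_*)$. If $K_*<1$, the workers output $0$ without communicating, since $\|\nabla f(0)\|^2\le2L\Delta$. Otherwise take $K=\lfloor K_*\rfloor$, $B=\lfloor T/(2K)\rfloor$ and $a=r$. Then $B\ge T/(4K)\ge\tau/4$ and
\begin{equation}\label{eq:var}
\frac{\sigma_f^2}{NB}\le\frac{4\sigma_f^2K}{NT}\le4r^2 .
\end{equation}
Lemma~\ref{lem:general} gives error $\cO(r^2)=\cO(L\Delta/K_*)$ and Theorem~\ref{thm:privacy} gives privacy, provided that~\eqref{eq:rounds} is at most $T$. Note that $KB\le T/2$.

If $\omega>1+N\chi$, we bound each minimum in~\eqref{eq:rounds} by $N$. The bracket is then $\cO(K\bar\omega)$.

If $\omega\le1+N\chi$, then $B\ge\omega$, and~\eqref{eq:var} gives $D^2/(Nr^2)\le1600\Lambda^2$. At most $K/2^l$ indices $1\le t<K$ have $l(t)=l$. Therefore
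\[
\sum_{1\le t<K}\min\Big\{\frac{A_t^2}{Nr^2},N\Big\}\le\frac{8KD^2}{Nr^2}+2K\sum_{l\ge0}\min\Big\{\frac{2^l}N,\frac N{2^l}\Big\}=\cO(\Lambda^2K),
\]
because the last series is at most $4$. The index $t=0$ contributes at most $A_0^2/(Nr^2)=\cO(K\zeta^2/(L\Delta)+K+\Lambda^2)$.

In both cases the second summand of~\eqref{eq:rounds} is at most $K\tau/4\le T/4$ when $C_1$ is large. Finally, if $T\ge C\Lambda^5N\chi$ with $C$ large, we bound the minimum at $t=0$ by $N$. It then costs at most $T/4$ further rounds, and the term with $\zeta$ can be removed from $\tau$.
\end{IEEEproof}

Substituting the value of $\rho$ from Remark~\ref{rem:round} gives the counterpart of~\eqref{eq:old}.

\begin{corollary}\label{cor:round}
Let $\epsilon,\delta\in(0,1)$ and $\omega=\cO(1)$. Suppose that $\zeta^2=\cO(L\Delta)$ or $T\ge C\Lambda^5N\chi$. Then CWFL can be run so that every round is $(\epsilon,\delta)$-differentially private against all other workers together, and
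\[
\E\|\nabla f(\hat x_i)\|^2\le C\sigma_f\sqrt{\frac{L\Delta}{NT}}+\tO\Big(\frac{L\Delta}T\Big(1+\frac{d\sigma_m^2}{N^2c^2}+\frac{d\ln(1.25/\delta)}{N\epsilon^2}\Big)\Big).
\]
For $\omega=\infty$ the same bound holds with the last two fractions multiplied by $N$.
\end{corollary}

So even under a variance bound alone, the privacy term improves on~\eqref{eq:old} by a factor $N$, up to logarithms. For small total budgets, a gradient bound allows a different tuning.

\begin{theorem}\label{thm:small}
Let Assumption~\ref{asp} hold with finite $\omega$ and $G$, and put $\kappa^2=\frac{\chi}{NT}=\frac d{N^2\rho}+\frac{d\sigma_m^2}{N^3c^2T}$. Then CWFL can be made $\rho$-private, within $T$ rounds, with
\[
\E\|\nabla f(\hat x_i)\|^2=\tO\Big(\sigma_f\sqrt{\frac{L\Delta}{NT}}+\frac{L\Delta(\omega+\chi_0)}T+\frac{(L\Delta\sigma_f\kappa)^{2/3}}{T^{1/3}}+(L\Delta G\kappa^2)^{2/3}+G^2\kappa^2\Big).
\]
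\end{theorem}
\begin{IEEEproof}
Follow the previous proof with $\tau=C_1\Lambda^5(\omega+\chi_0)$ and
\[
K_*=\min\Big\{\frac T\tau,\frac{\sqrt{NTL\Delta}}{\sigma_f},\frac{(L\Delta)^{1/3}}{(G\kappa^2)^{2/3}},\frac{(L\Delta T)^{1/3}}{(\sigma_f\kappa)^{2/3}}\Big\},\qquad a^2=r^2+C_1\Lambda^5\kappa^2\sum_{t<K}A_t^2 .
\]
Then $B\ge\omega$, inequality~\eqref{eq:var} holds, and~\eqref{eq:rounds} is at most $T$ for large $C_1$. Since $\sum_l2^{-l}\min\{2G,2^lr\}^2\le8Gr$, we have $\sum_tA_t^2=\cO(G^2+KGr+\Lambda^2\sigma_f^2K^2/T)$. The last two entries of $K_*$ give $\kappa^2KGr\le r^2$ and $\kappa^2\sigma_f^2K^2/T\le r^2$. Hence $a^2=\tO(L\Delta/K_*+G^2\kappa^2)$, and Lemma~\ref{lem:general} applies.
\end{IEEEproof}

For large $T$ this is the trusted-server rate of~\cite{arora,diff2}, up to logarithms, although no party is trusted here.

\subsection{Analysis on Optimality}
We construct a function with $M$ stages. Each stage has a long secret vector, available from one part of the function, and a short key, available from the other part. The second part releases the key only when it is shown the long vector, and the key starts the next stage. All long vectors use the same block of coordinates, so every stage costs $\Omega(d)$ nats.

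Let $k=\lceil200\ln(4M(NT+1))\rceil$ and assume $d\ge2Mk$. Write $x=(x^0,x^1,\dots,x^M)$ with $x^0\in\R^{d-Mk}$ and $x^1,\dots,x^M\in\R^k$. Draw independent uniform unit vectors $U_1,\dots,U_M\in\R^{d-Mk}$ and $V_1,\dots,V_M\in\R^k$. With $\varphi(y)=\sqrt{1+\|y\|^2}$, put
\[
\alpha_m=\frac{\langle U_m,x^0\rangle}{\varphi(x^0)},\qquad z_m=\frac{\langle V_m,x^m\rangle}{\varphi(x^m)}\qquad(1\le m\le M),\qquad z_0=1 .
\]
Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\psi_n(z)=\psi(10z-n)$, which rises between $n/10$ and $(n+1)/10$. Define the gates
\[
\gamma_m=\psi_3(z_{m-1})\big(1-\psi(\Sigma_m)\big),\qquad\Sigma_m=\sum_{l=m}^M\psi_2(z_l).
\]
The hard function is $H=H_A+H_B$, where
\[
H_A=-\sum_{m=1}^M\gamma_m\alpha_m,\qquad
H_B=\frac14\sum_{m=0}^M\varphi(x^m)-C_0\sum_{m=1}^M\int_0^{z_m}\psi_1(z)\,dz-\sum_{m=1}^M\gamma_m\psi_3(\alpha_m)(1+z_m).
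\]

\begin{lemma}\label{lem:hard}
There are absolute constants $C_0,C_2$ such that, for all choices of the unit vectors:
\begin{enumerate}
\item everywhere, $\|\nabla H_A\|\le C_2$, $\|\nabla H_A\|^2+\|\nabla H_B\|^2\le C_2^2M$ and $\|\nabla^2H_A\|+\|\nabla^2H_B\|\le C_2$; also $H(0)-\inf H\le C_2M$;
\item $\|\nabla H(x)\|\ge1/16$ whenever $z_M\le0.1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The gate $\gamma_m$ and all its derivatives vanish outside $O_m=\{z_{m-1}>0.3,\ \Sigma_m<1\}$. These sets are disjoint, because for $m<m'$ we have $\Sigma_m\ge\psi_2(z_{m'-1})=1$ on $O_{m'}$. So at most one gate contributes at any point.

Since $\psi_2\ge0$ has a bounded second derivative, $(\psi_2')^2\le C\psi_2$. Thus $\|\nabla_z\Sigma_m\|^2\le C\Sigma_m\le C$ on $O_m$, and $\nabla_z^2\Sigma_m$ is diagonal and bounded. Hence each gated term, as a function of $(z_1,\dots,z_M,\alpha_m)$, has value, gradient and Hessian bounded by an absolute constant. These $M+1$ variables depend on disjoint blocks of $x$ and have bounded first and second derivatives, so the same bounds hold in $x$. The ungated terms form a sum over blocks of functions that are bounded below and have bounded first and second derivatives. This proves the first statement for any fixed $C_0$. We choose $C_0$ to exceed by $1$ the bound on the partial derivatives, with respect to the $z_l$, of the sum of all gated terms.

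For the second statement we use the following fact. Let $V$ be a unit vector, let $z=\langle V,y\rangle/\varphi(y)\le1/2$, and let $\lambda\ge1$. Then
\begin{equation}\label{eq:block}
g=\tfrac14\nabla\varphi(y)-\lambda\nabla_yz\quad\text{satisfies}\quad\|g\|\ge1/16 .
\end{equation}
Indeed, $g=(\frac14+\frac{\lambda z}\varphi)\frac y\varphi-\frac\lambda\varphi V$, so $\langle g,V\rangle=\frac z4-\frac\lambda\varphi(1-z^2)$. This is at most $-1/8$ if $z<-1/2$. It is at most $-1/16$ if $|z|\le1/2$ and $\lambda/\varphi\ge1/4$. In the remaining case $\varphi>4$, and the component of $g$ orthogonal to $V$ has norm at least $\frac18\sqrt{1-z^2-\varphi^{-2}}\ge1/16$.

Now let $z_M\le0.1$. If some $z_l$ lies in $[0.2,0.4]$, then $\psi_1(z_l)=1$, and by the choice of $C_0$, \eqref{eq:block} applies to the block $x^l$. Otherwise let $m-1\ge0$ be the last index with $z_{m-1}>0.4$. Then $m\le M$ and $z_l<0.2$ for all $l\ge m$. Near $x$, we have $\gamma_m=1$ and the other gates vanish. If $\alpha_m\le0.4$, apply~\eqref{eq:block} to $x^0$ with $\lambda=1+\psi_3'(\alpha_m)(1+z_m)$. If $\alpha_m>0.4$, apply it to $x^m$ with $\lambda=1+C_0\psi_1(z_m)$.
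\end{IEEEproof}

Consider a $T$-round protocol with at most $N$ gradient queries per round and one output point. Each query is answered by a fixed multiple of $\nabla H_A$, $\nabla H_B$ or $\nabla H$, possibly with independent noise. Queries of the last two kinds are called \emph{$B$-queries}. Let $\mathbb P$ be the joint law of the hidden vectors and the $B$-queries. Another such law $\mathbb Q$, with the same distribution of hidden vectors, is \emph{blind} if its at most $NT$ $B$-queries are chosen using only independent randomness and the values of $\nabla H_B$ at earlier $B$-queries.

\begin{lemma}\label{lem:info}
Suppose that $M>T$, or that $\KL(\mathbb P\|\mathbb Q)\le Md/400$ for some blind $\mathbb Q$. Then the output satisfies $z_M\le0.1$ with probability at least $1/2$.
\end{lemma}
\begin{IEEEproof}
We use the cap bound $\Pr(\langle U,y\rangle>s)\le e^{-ns^2/2}$, for $U$ uniform on the unit sphere of $\R^n$, $\|y\|\le1$ and $s>0$~\cite{ball}.

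\emph{Keys are obtained in order.} Say that a $B$-query \emph{opens} stage $m$ if it has $z_{m-1}>0.3$ and $\alpha_m>0.3$. Fix $m$, and run a copy of the protocol with the same randomness on modified functions: replace $z_m$ by the constant $0$, and delete the $m$th gated term of $H_B$. A query with $z_m\le0.1$ that does not open stage $m$ has the same answer in both runs.

The at most $NT+1$ queries and output of the copy are independent of $V_m$. Except with probability $(NT+1)e^{-k/200}\le1/(4M)$, all of them have true value $z_m\le0.1$. In that case the two runs make the same queries up to and including the first round that opens stage $m$, and they have the same output if there is no such round. So with probability at least $3/4$, for all $m$, every query or output with $z_m>0.1$ comes strictly after a round that opens stage $m$.

Suppose that this holds and that the output has $z_M>0.1$. Going backwards, stages $M,M-1,\dots,1$ were opened in distinct rounds. This is impossible if $M>T$. In general it implies the event $\mathcal H$ that, for every $m$, some $B$-query has $\alpha_m>0.3$. It remains to show that $\mathbb P(\mathcal H)\le1/4$.

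\emph{Long vectors cannot be guessed.} Under $\mathbb Q$, number the $B$-queries in order. Fix a map $\pi:\{1,\dots,M\}\to\{1,\dots,NT\}$. Consider the event that, for each $m$, query $\pi(m)$ is the first with $\alpha_m>0.3$. On this event the run is unchanged if query $n$ is answered with the gated terms $\{m:\pi(m)>n\}$ deleted. In the run modified in this way, query $\pi(m)$ depends only on those $U_l$ with $\pi(l)<\pi(m)$. Revealing the $U_l$ in the order given by $\pi$ bounds the probability of the event by $e^{-0.045Md/2}$. Since $d\ge400\ln(4NT)$, summing over $\pi$ gives $\mathbb Q(\mathcal H)\le e^{-Md/50}$.

By data processing, $\KL(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal H)Md/50-\ln2$. Hence $\mathbb P(\mathcal H)\le\frac18+\frac{50\ln2}{400}<\frac14$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Fix arbitrary gains and powers, and a $T$-round protocol with output $\hat x$. In each case below, if $d\ge C\mu\ln(NTd)$, there is an instance satisfying Assumption~\ref{asp} with $\omega=1$, $\zeta^2=L\Delta$ and $G=\infty$ on which the stated bound holds.
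\begin{enumerate}
\item If the protocol uses the channel~\eqref{eq:mac} and is $\rho$-private, then
\[
\E\|\nabla f(\hat x)\|^2\ge\frac{L\Delta}{CN\mu}=\frac{L\Delta}C\min\Big\{\frac1N,\frac\chi T\Big\},\qquad\mu=\max\Big\{1,\frac T{N\chi}\Big\}.
\]
\item If instead the workers are heard only by a server, which receives $\sum_kh_k\tilde x_k+\mathcal N(0,\sigma_m^2I_d)$ and has a free noiseless downlink, then even without privacy
\[
\E\|\nabla f(\hat x)\|^2\ge\frac{L\Delta}{CN\mu}=\frac{L\Delta}C\min\Big\{\frac1N,\frac{N\chi_0}T\Big\},\qquad\mu=\max\Big\{1,\frac T{N^2\chi_0}\Big\}.
\]
\item Even with free communication and no privacy,
\[
\E\|\nabla f(\hat x)\|^2\ge\frac{L\Delta}{C\mu},\qquad\mu=\max\Big\{1,\min\Big\{T,\frac{\sqrt{NTL\Delta}}{\sigma_f}\Big\}\Big\}.
\]
\end{enumerate}
The instances satisfy the heterogeneity bound at every point. The bounds remain valid if power is constrained only in expectation and on average over rounds, and if privacy is required only against single workers that follow the protocol.
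\end{theorem}
\begin{IEEEproof}
In each case we choose $M=\Theta(\mu)$, so the hypothesis on $d$ gives $d\ge2Mk$. It suffices to prove the bounds on average over the hidden vectors.

\emph{Case 1.} Let $j$ be a worker with $h_j\sqrt{P_j}=c$, and let $j'\ne j$. With $\lambda^2=N\Delta/(LM)$, set
\[
f_j(x)=\frac{L\lambda^2}{C_2}H_A(x/\lambda),\qquad f_{j'}(x)=\frac{L\lambda^2}{C_2}H_B(x/\lambda).
\]
All other losses are zero, and gradients are exact. By Lemma~\ref{lem:hard}, the losses are $L$-smooth, $f(0)-\inf f\le L\lambda^2M/N=\Delta$, and $\frac1N\sum_i\|\nabla f_i\|^2\le L^2\lambda^2M/N=L\Delta$ everywhere. Moreover $\|\nabla f(x)\|^2\ge L\Delta/(256C_2^2NM)$ whenever $x/\lambda$ has $z_M\le0.1$.

We compare $\mathbb P$ with two blind laws. For the first, remove the signal of worker $j$ at every receiver. By the chain rule and the formula for the divergence between Gaussians,
\begin{equation}\label{eq:kl}
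\KL(\mathbb P\|\mathbb Q)\le\frac{(N-1)h_j^2}{2\sigma_m^2}\sum_{t=1}^T\E\|\tilde x_j^{(t)}\|^2\le\frac{Nc^2T}{2\sigma_m^2}=\frac{dT}{2N\chi_0}.
\end{equation}
For the second, replace the loss of worker $j$ by zero. The $B$-queries are functions of the view of $j'$. Applying privacy for each value of the hidden vectors, and letting the R\'enyi order tend to $1$, gives $\KL(\mathbb P\|\mathbb Q)\le\rho$.

The smaller of the two bounds is at most $2dT/(N\chi)$. So Lemma~\ref{lem:info} applies with $M=\lceil800T/(N\chi)\rceil$, and the claim follows.

\emph{Case 2.} Use the same losses and the first blind law. Only one receiver hears $j$, so the factor $N-1$ in~\eqref{eq:kl} becomes $1$. The divergence is at most $dT/(2N^2\chi_0)$, and we take $M=\lceil200T/(N^2\chi_0)\rceil$.

\emph{Case 3.} Let $M=\min\{T+1,\lceil30\sqrt{NTL\Delta}/\sigma_f\rceil\}$ and $\lambda^2=\Delta/(LM)$. Give every worker the loss $f(x)=\frac{L\lambda^2}{C_2}H(x/\lambda)$. It is $L$-smooth with gap at most $\Delta$, and $\|\nabla f(x)\|^2\ge L\Delta/(256C_2^2M)$ whenever $x/\lambda$ has $z_M\le0.1$. Add independent $\mathcal N(0,\frac{\sigma_f^2}{4d}I_d)$ noise to each gradient.

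If $M\le T$, obtain a blind law by removing the contribution of $H_A$ from all answers. That contribution has squared norm at most $L\Delta/M$, so
\[
\KL(\mathbb P\|\mathbb Q)\le NT\cdot\frac{L\Delta}M\cdot\frac{2d}{\sigma_f^2}\le\frac{Md}{400}.
\]
Thus Lemma~\ref{lem:info} applies whether or not $M\le T$. To obtain $\omega=1$, replace each noise vector of norm greater than $\sigma_f$ by zero. The noise stays centered, and the run changes with probability at most $NTe^{-d/2}\le1/4$. So the gradient at the output is large with probability at least $1/4$.
\end{IEEEproof}

Combining Theorem~\ref{thm:main} with cases 1 and 3 determines the optimal rate.

\begin{corollary}\label{cor:opt}
Let $\omega=\cO(1)$, $G=\infty$, $\zeta^2\ge L\Delta$, $\sigma_f^2\le NTL\Delta$ and $T\ge C\Lambda^5N\chi$. Put
\[
R=\sigma_f\sqrt{\frac{L\Delta}{NT}}+\frac{L\Delta}T+\frac{L\Delta\,d\sigma_m^2}{N^2c^2T}+\frac{L\Delta\,d}{N\rho}.
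\]
If $d\ge C(L\Delta/R)\ln(NTd)$, then the smallest worst-case value of $\E\|\nabla f(\hat x)\|^2$ over $\rho$-private protocols lies between $R/C$ and $C\Lambda^7R$.
\end{corollary}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:main}. The larger of the bounds in cases 1 and 3 of Theorem~\ref{thm:lower} is at least $R/C$. For that case $\mu\le CL\Delta/R$, so its condition on $d$ holds.
\end{IEEEproof}

\begin{remark}
Take exact gradients, no privacy constraint, $\zeta^2=L\Delta$, $\chi_0\ge1$ and $T\ge N^2\chi_0$. Then CWFL has error $\tO(L\Delta\chi_0/T)$. By case 2, in high dimension every protocol with a single-antenna server has worst-case error $\Omega(NL\Delta\chi_0/T)$, at the same gains and powers.
\end{remark}

\section{Conclusion}\label{sec:con}
We gave an algorithm for private decentralized learning over a Gaussian channel that removes the error floor of DWFL, reduces its privacy term by a factor $N^2$ up to logarithms, and withstands collusion by all other workers. In the range of Corollary~\ref{cor:opt} its rate is minimax optimal up to logarithms, and a single-antenna server cannot match its channel term.

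Some limits remain. The matching range has total budget $\rho\gtrsim d$, which is what a fixed per-round $\epsilon$ gives over a long run but is weak as a whole-run guarantee. Our privacy term falls below the trusted-server rate of~\cite{arora,diff2} only when $\rho\gtrsim NdL\Delta/G^2$. For small total budgets, Theorem~\ref{thm:small} matches that rate, and we prove no matching lower bound. We also do not show that the extra factor $N$ for heavy-tailed gradient noise is necessary. The logarithmic factors are not optimized, and we report no experiments.

\begin{thebibliography}{99}
\bibitem{dwfl} S.~Chen, D.~Yu, Y.~Zou, J.~Yu, and X.~Cheng, ``Decentralized wireless federated learning with differential privacy,'' arXiv:2109.09142, 2021.
\bibitem{amiri} M.~M.~Amiri and D.~G\"und\"uz, ``Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air,'' \emph{IEEE Trans. Signal Process.}, 2020.
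\bibitem{seif} M.~Seif, R.~Tandon, and M.~Li, ``Wireless federated learning with local differential privacy,'' in \emph{Proc. ISIT}, 2020.
\bibitem{liu} D.~Liu and O.~Simeone, ``Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control,'' \emph{IEEE J. Sel. Areas Commun.}, 2021.
\bibitem{koda} Y.~Koda, K.~Yamamoto, T.~Nishio, and M.~Morikura, ``Differentially private AirComp federated learning with power adaptation harnessing receiver noise,'' arXiv:2004.06337, 2020.
\bibitem{perk} H.~Liang, H.~Wen, K.~Wu, K.~B.~Letaief, and H.~Xing, ``Differential privacy as a perk: Federated learning over multiple-access fading channels with a multi-antenna base station,'' arXiv:2510.23463, 2025.
\bibitem{chen26} Y.~Chen, H.~Liang, and X.~Tu, ``When differential privacy meets wireless federated learning: An improved analysis for privacy and convergence,'' arXiv:2603.19040, 2026.
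\bibitem{jha} S.~K.~Jha, ``Fundamental limits of distributed optimization over multiple access channel,'' arXiv:2310.03371, 2023.
\bibitem{zia} A.~Ziaeddini, Y.~Yakimenka, and J.~Kliewer, ``A joint power-privacy control framework for decentralized learning over heterogeneous wireless multicasting networks,'' arXiv:2609.03245, 2026.
\bibitem{decor} Y.~Allouah, A.~Koloskova, A.~El~Firdoussi, M.~Jaggi, and R.~Guerraoui, ``The privacy power of correlated noise in decentralized learning,'' in \emph{Proc. ICML}, 2024.
\bibitem{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' in \emph{Proc. ICML}, 2023.
\bibitem{tran} H.~Tran and A.~Cutkosky, ``Momentum aggregation for private non-convex ERM,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{diff2} T.~Murata and T.~Suzuki, ``DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning,'' in \emph{Proc. ICML}, 2023.
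\bibitem{lowyfl} A.~Lowy, A.~Ghafelebashi, and M.~Razaviyayn, ``Private non-convex federated learning without a trusted server,'' in \emph{Proc. AISTATS}, 2023.
\bibitem{luw} A.~Lowy, J.~Ullman, and S.~J.~Wright, ``How to make the gradients small privately: Improved rates for differentially private non-convex optimization,'' arXiv:2402.11173, 2024.
\bibitem{spider} C.~Fang, C.~J.~Li, Z.~Lin, and T.~Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{asi} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar, ``Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry,'' in \emph{Proc. ICML}, 2021.
\bibitem{gastpar} M.~Gastpar and M.~Vetterli, ``On the capacity of large Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{haddad} S.~Haddad and O.~L\'ev\^eque, ``On the broadcast capacity scaling of large wireless networks at low SNR,'' \emph{IEEE Trans. Inf. Theory}, 2017.
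\bibitem{sahin} A.~\c{S}ahin, ``Over-the-air computation based on balanced number systems for federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, 2024.
\bibitem{geng} Q.~Geng and P.~Viswanath, ``The optimal noise-adding mechanism in differential privacy,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{doerr} B.~Doerr, L.~A.~Goldberg, L.~Minder, T.~Sauerwald, and C.~Scheideler, ``Stabilizing consensus with the power of two choices,'' in \emph{Proc. SPAA}, 2011.
\bibitem{carmon} Y.~Carmon, J.~C.~Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C.~Duchi, D.~J.~Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{lu} Y.~Lu and C.~De~Sa, ``Optimal complexity in decentralized training,'' in \emph{Proc. ICML}, 2021.
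\bibitem{menart} M.~Menart and A.~Nikolov, ``On the gradient complexity of private optimization with private oracles,'' arXiv:2511.13999, 2025.
\bibitem{bun} M.~Bun and T.~Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{Proc. TCC}, 2016.
\bibitem{pinelis} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, 1994.
\bibitem{ball} K.~Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\end{thebibliography}
\end{document}
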